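# A Distribution-Free Lower Bound on the Threshold for Mutual Neighborhood Clustering

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The mutual neighborhood clustering algorithm (MNCA) splits even uniform data when its threshold is too small. We ask whether some other distribution, or some other measure of distance, lets a random sample escape this. None does. Take $N$ independent points from any one distribution, compared by any symmetric dissimilarity with ties broken at random. For each $\gamma<e/(e+6)=0.3118\ldots$, every threshold up to $\gamma\ln N$ leaves singleton clusters, with a probability that tends to one uniformly as $N\to\infty$. The same holds, with a constant depending on $p$, for a random subsample containing at most a fixed fraction $p<1$ of an arbitrary data set. Uniform data in a ball whose dimension grows sufficiently fast with $N$ show that the best universal constant is at most one. The proof rests on a theorem about near neighbor ranks in arbitrary finite data sets.**

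*Index Terms*—**Cluster validity, distribution-free bounds, mutual near neighbors, random graphs.**

## I. Introduction

The MNCA [1] links two points when the ranks they give each other add up to at most a threshold $d$. Smith [2] sought a value of $d$ below which even unclustered data is broken up. He estimated it for uniform data on a convex set, using a Poisson approximation and a comparison with random graphs, and found that the estimate hardly changes with the dimension. This suggests a question: is there such a minimum threshold that holds for *every* distribution and *every* dissimilarity? We show that there is, and that its order is $\ln N$.

Rigorous work on connectivity has concerned the related $k$-nearest neighbor graphs. Brito *et al.* [3] showed that $k=O(\ln N)$ connects the mutual graph for regular Euclidean densities; see also [4]. For uniform points in a square, a logarithmic lower bound appears in [5]. It was sharpened in [6], whose results imply that the mutual graph needs $k>0.72\ln N$, and a nearby upper bound is in [7]. A lower bound for a specially constructed density is in [8]. These lower bounds exhibit a separating configuration in the geometry at hand. We know of no earlier bound that grows with $N$ and holds for all distributions. For the ordinary, nonmutual graph, no such bound exists (Section VII-B).

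## II. Approach

Suppose that a point $x$ becomes a singleton cluster whenever a certain set of $O(d)$ points is missing from the sample. This happens with probability $e^{-O(d)}$. If there are on the order of $N$ such candidates $x$, some should succeed when $d$ is a small multiple of $\ln N$.

For a smooth Euclidean density, the missing set can be a ball around $x$. In general it must be found by deleting the neighbors of $x$ one at a time. Each deletion lowers ranks and may give $x$ new neighbors, and for a particular $x$ this cascade can consume the whole data set. Our main step is to prove that, in every data set, it stops after $O(d)$ deletions for a positive fraction of the points.

We improve the constant by also asking that the remaining points near $x$ be sampled more densely than usual. An empty region next to a crowded one is also the source of the planar lower bounds in [6].

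## III. Ranks and Rivals

A *data set* is a finite set $T$ with a strict total order on its unordered pairs. We write $xy<xz$ when the pair $\{x,y\}$ is shorter than $\{x,z\}$. Every symmetric dissimilarity gives such an order once ties are broken; see [9] for this view of ranks. A subset inherits the order, and its ranks are computed within the subset.

The rank of $y$ from $x$ is $1+|\{z:xz<xy\}|$. The *weight* of $\{x,y\}$ is the rank of $y$ from $x$ plus the rank of $x$ from $y$. The graph $G_d$ contains the pairs of weight at most $d$, and its components are the MNCA clusters. Let $D$ be the least $d$ for which $G_d$ is connected.

Call $z\notin\{x,y\}$ a *rival* of $\{x,y\}$ if $xz<xy$ or $yz<xy$. Let $V(x,y)$ be the set of rivals in $T$. Apart from the two endpoints, this is the local focus of [10]. For $x,y\in S\subseteq T$,

$$\text{weight of }\{x,y\}\text{ in }S\ \ge\ 2+|V(x,y)\cap S|.\tag{1}$$

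Given a positive integer $L$, call two distinct points *close* if they have fewer than $L$ rivals. Let $C_x$ be the set of points close to $x$. Closeness is symmetric. A point of $C_x$ has rank at most $L$ from $x$, so

$$|C_x|\le L.\tag{2}$$

For $t\ge1$, $R\subseteq C_x$, and $y\notin R\cup\{x\}$, define the *score*

$$s_R(x,y)=t\,|V(x,y)\cap(C_x\setminus R)|+|V(x,y)\setminus C_x|.\tag{3}$$

It counts the rivals left after $R$ is deleted, with those close to $x$ counted $t$ times.

## IV. Assumptions

We consider two ways of producing a sample $S$ of size $N$.

- **H1.** The points are independent and identically distributed on some measurable space. They are compared by a measurable, symmetric, real-valued dissimilarity. Ties are broken by independent uniform labels attached to the pairs.
- **H2.** A number $0<p<1$ is fixed, and $S$ is a uniformly random $N$-point subset of a data set $T$ with at least $N/p$ points.

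The distribution, the dissimilarity, and $T$ may all change with $N$. We need no density, dimension bound, or triangle inequality. "With high probability" means with probability tending to one as $N\to\infty$, uniformly over these choices.

## V. Derivation

*Theorem 1:* Let $\Gamma=1+6/e$ and fix $\varepsilon>0$. Suppose that $d=d(N)\to\infty$ and $(\Gamma+\varepsilon)d\le\ln N$. Under H1, with high probability, $G_d$ has at least

$$N e^{-(\Gamma+\varepsilon)d}$$

singleton clusters. In particular, $D>\gamma\ln N$ with high probability for each $\gamma<1/\Gamma$.

*Theorem 2:* Fix $t\in[1,3]$ with $tp<1$, and put

$$\kappa=\max\left\{\ln\frac1{1-p},\ \ tp\ln t+(1-tp)\ln\frac{1-tp}{1-p}\right\}.$$

Under H2, Theorem 1 holds with $\Gamma$ replaced by

$$\Gamma(p,t)=(1+6/t)\,\kappa/p.$$

The choice $t=1$ is always allowed and gives $\Gamma(p,1)=(7/p)\ln\frac1{1-p}$. For example, if one percent of any large data set is discarded at random, then with high probability the rest has $D>0.03\ln N$.

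The mutual $k$-nearest neighbor graph is a subgraph of $G_{2k}$. Under H1, it therefore has isolated points with high probability when $k\le0.155\ln N$. So does its subgraph used in Jarvis–Patrick clustering [11].

Theorem 1 follows from Theorem 2. As $p\to0$ with $t=e$, both terms in the definition of $\kappa$ are $p+O(p^2)$, so $\Gamma(p,e)\to1+6/e$. Fix $p$ with $\Gamma(p,e)<1+6/e+\varepsilon$, and let $T$ consist of $\lceil N/p\rceil$ points drawn as in H1. A uniformly random $N$-point subset of $T$ is a sample satisfying H1, and Theorem 2 applies conditionally on $T$.

*Proof of Theorem 2:* Write $\Gamma=\Gamma(p,t)$. By first passing to a random subset of $T$ and conditioning on it, we may assume that $T$ has exactly $M=\lceil N/p\rceil$ points. All estimates below are uniform in $T$.

*Step 1: Independent sampling.* Let $p_0=(N-N^{2/3})/M$, so that $p_0\to p$. Form $S_0$ by including each point of $T$ independently with probability $p_0$. Obtain $S$ by adding or removing uniformly chosen points until there are $N$. By symmetry, $S$ has the distribution required in H2.

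By Chebyshev's inequality, the event

$$\mathcal E=\{N-2N^{2/3}\le|S_0|\le N\}$$

has probability at least $1-N^{-1/3}$. On $\mathcal E$ we have $S_0\subseteq S$. Given such an $S_0$, each point outside it is added with probability at most $2N^{2/3}/(M-N)=O(N^{-1/3})$.

*Step 2: Candidates.* For a constant $\eta\in(0,1)$, put

$$h=\lceil(1+\eta)d/p_0\rceil,\qquad b=\lceil(6/t+\eta)h\rceil,\qquad L=h+b.$$

Choose $\eta$ so small that, for large $N$,

$$(\kappa+\eta)L\le(\Gamma+\varepsilon/3)d.\tag{4}$$

We have $(b-1)/2-3h/t\ge(\eta h-1)/2$ and $h\to\infty$. Theorem 3 of the next section therefore gives a constant $c>0$ and at least $cM$ points $x$ with the following property. There is a set $R_x\subseteq C_x$ such that

$$s_{R_x}(x,y)\ge h\quad\text{for all }y\notin R_x\cup\{x\}.\tag{5}$$

Write $C_x^+=C_x\cup\{x\}$. By (2) and the symmetry of closeness, $C_x^+$ meets $C_{x'}^+$ for at most $(L+1)^2$ points $x'$. We can thus choose greedily a family $\mathcal X$ of at least $cM/(L+1)^2$ points satisfying (5) whose sets $C_x^+$ are disjoint.

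*Step 3: A change of measure.* Fix $x\in\mathcal X$. Let $F_x$ be the event that

- $x\in S_0$ and $R_x\cap S_0=\emptyset$, and
- $|V(x,y)\cap S_0|>d$ for every $y\notin R_x\cup\{x\}$.

Let $P$ be the true law of $S_0$. Define another law $Q_x$ under which points are still included independently. It includes $x$ with probability one, points of $R_x$ with probability zero, points of $C_x\setminus R_x$ with probability $tp_0$, and all others with probability $p_0$.

List the points outside $R_x\cup\{x\}$ as $z_0,z_1,\ldots$ in order of distance from $x$. The points $z_0,\ldots,z_{j-1}$ are rivals of $\{x,z_j\}$. By (3) and (5), the count $|V(x,z_j)\cap S_0|$ is, under $Q_x$, a sum of independent indicators with mean

$$\mu_j=p_0\,s_{R_x}(x,z_j)\ge p_0\max(h,j)\ge(1+\eta)d.$$

Chernoff's inequality bounds the probability that this count is at most $d$ by $\exp(-\eta^2\mu_j/8)$. Hence

$$Q_x[F_x^c]\le\beta:=\sum_{j\ge0}\exp\!\big(-\eta^2p_0\max(h,j)/8\big)=o(1).\tag{6}$$

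*Step 4: The cost of the change.* Let $\omega=S_0\cap C_x^+$ be the local pattern at $x$, and let $\Lambda(\omega)=\ln(Q_x[\omega]/P[\omega])$. Under $Q_x$, this is a sum of at most $L+1$ independent bounded terms. The term for $x$ is $O(1)$. A point of $R_x$ contributes $\ln\frac1{1-p_0}$. A point of $C_x\setminus R_x$ contributes, in expectation,

$$tp_0\ln t+(1-tp_0)\ln\frac{1-tp_0}{1-p_0}.$$

Thus $\Lambda$ has mean at most $(\kappa+o(1))L$ and variance $O(L)$.

The two laws agree outside $C_x^+$, so $P[F_x\mid\omega]=Q_x[F_x\mid\omega]$ whenever $Q_x[\omega]>0$. Let $A_x$ be the event that the local pattern satisfies

$$Q_x[\omega]>0,\qquad\Lambda(\omega)\le(\kappa+\eta)L,\qquad P[F_x^c\mid\omega]\le\sqrt\beta.$$

Chebyshev's inequality for $\Lambda$, and Markov's inequality with (6), give $Q_x[A_x]\ge1/2$ for large $N$. By (4),

$$P[A_x]\ge\tfrac12e^{-(\Gamma+\varepsilon/3)d},\qquad P[F_x^c\mid A_x]\le\sqrt\beta.\tag{7}$$

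*Step 5: Counting.* The events $A_x$, $x\in\mathcal X$, depend on disjoint sets of points, so they are independent under $P$. Since $L=O(d)$, the expected number $m$ of them that occur satisfies, for large $N$,

$$m\ge Ne^{-(\Gamma+\varepsilon/2)d}\ge e^{\varepsilon d/2}\to\infty.$$

With high probability, at least $m/2$ occur.

By (7), the expected number of $x$ for which $A_x$ occurs and $F_x$ fails is at most $\sqrt\beta\,m=o(m)$. By Step 1, the expected number for which $A_x$ and $\mathcal E$ occur and a point of $R_x$ is then added is $O(mLN^{-1/3})=o(m)$. Markov's inequality now shows that, with high probability, $S_0\subseteq S$ and at least $m/4$ points $x$ satisfy both $F_x$ and $R_x\cap S=\emptyset$.

Each such $x$ lies in $S$. Every other $y\in S$ lies outside $R_x$, so $\{x,y\}$ has more than $d$ rivals in $S$. By (1), $x$ is a singleton cluster of $G_d$. Finally, $m/4\ge Ne^{-(\Gamma+\varepsilon)d}$ for large $N$. ∎

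## VI. Isolating a Point in an Arbitrary Data Set

No randomness is involved in the following theorem.

*Theorem 3:* Let $T$ be a data set with $M$ points. Let $h$ and $b$ be positive integers, let $1\le t\le3$, and define closeness with $L=h+b$. Suppose that

$$\Delta=\frac{b-1}2-\frac{3h}t>0.$$

Then at least $M\Delta/(\Delta+L)$ points $x$ have a set $R_x\subseteq C_x$, with $|R_x|<b$, such that $s_{R_x}(x,y)\ge h$ for all $y\notin R_x\cup\{x\}$.

With $t=1$ and $b=6h+2$, this says that a point of any nonempty data set can be found for which at most $6h+1$ deletions leave every pair containing it with at least $h$ rivals.

*Proof:* We use a deletion process like the one that finds the core of a graph [12]. We run it separately for every $x$, and then compare the runs on triples of points.

*The deletion lists.* Fix $x$ and start with $R=\emptyset$. If $R=\{y_1,\ldots,y_{i-1}\}$ with $i\le b$, and some $y\notin R\cup\{x\}$ has $s_R(x,y)<h$, choose one such $y$ as $y_i$ and add it to $R$. Since $t\ge1$, the pair $\{x,y_i\}$ has fewer than $h$ rivals outside $\{y_1,\ldots,y_{i-1}\}$. It therefore has fewer than $h+i-1<L$ rivals in all. So $y_i\in C_x$, and the score remains defined.

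Call $x$ *full* if its list reaches length $b$. Every point that is not full has the property in the theorem. Let $f$ be the number of full points.

For each full $x$, draw arcs $x\to y_1,\ldots,x\to y_b$. Draw no arcs out of other points. The ends of an arc are close, so every in-degree is at most $L$ by (2).

A *witness* for the arc $x\to y_i$ is a rival of $\{x,y_i\}$ that is not among $y_1,\ldots,y_{i-1}$. Give it value $3$ if it is close to $x$, and value $1$ otherwise. Since $t\le3$, the total value of the witnesses for this arc is at most $3/t$ times the score at which $y_i$ was deleted. The total $W$ over all arcs thus satisfies

$$W\le fb\cdot3h/t.\tag{8}$$

*An inequality for triples.* Let $[\,\cdot\,]$ denote an indicator. For a point $v$ of a triple $\{u,v,w\}$, put

$$\phi(v)=[u\to v][v\to w]+[w\to v][v\to u]-[v\to u][v\to w].$$

This is an integer no greater than one. It equals one in just two situations:

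(i) all four arcs between $v$ and the other two points are present;

(ii) $v$ sends an arc to exactly one of the other two points and receives an arc from the remaining one.

We claim that the sum of $\phi$ over a triple is at most the total value of the witnesses within it. Here a witness within the triple means one of its points witnessing an arc between the other two.

*Case 1: Some pair $\{u,w\}$ of the triple carries no arc.* Then $\phi(u)=\phi(w)=0$, so it is enough to find one witness when $\phi(v)=1$. Name the points so that $vu<vw$. Then $u$ is a rival of $\{v,w\}$.

If $w\to v$ is present, then $u$ witnesses it, because $u$ is not on the list of $w$. If it is absent, we must be in situation (ii), with $u\to v\to w$ and no arc $v\to u$. Then $u$ witnesses $v\to w$.

*Case 2: All three pairs carry arcs.* The three points are now pairwise close, so any witness has value $3$. The sum of $\phi$ is at most $3$, and it is enough to find one witness when some $\phi$ equals one. Let $\{u,w\}$ be the shortest pair. Then $w$ is a rival of $\{v,u\}$, and $u$ is a rival of $\{v,w\}$.

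If $v$ sends an arc within the triple, take the one that comes first on its list. The third point witnesses that arc.

Otherwise $\phi(v)=0$, and both $u\to v$ and $w\to v$ are present. By symmetry, suppose that $\phi(u)=1$. Situation (i) is impossible because $v\to u$ is absent. So $u\to v$ is the only arc that $u$ sends within the triple, and $w$ witnesses it. This proves the claim.

*Summing over triples.* A point that is not full contributes zero to the sum of $\phi$ over all triples. A full point $v$ contributes at least

$$b\cdot\operatorname{indeg}(v)-b-\binom b2.$$

Here the first term counts pairs consisting of an incoming and an outgoing arc, and at most $b$ of these pairs return to their starting point.

Of the $fb$ arcs, at most $L(M-f)$ end at points that are not full. The claim therefore gives

$$W\ge b\big(fb-L(M-f)\big)-fb-f\binom b2=fb\,\frac{b-1}2-bL(M-f).$$

Comparison with (8) yields $f\Delta\le L(M-f)$. Equivalently, $M-f\ge M\Delta/(\Delta+L)$. ∎

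## VII. Examples

Three examples show the limits of these results.

### A. Example: Equally Spaced Points

Let $T=\{1,\ldots,M\}$ on the line, with ties broken in any way. Consecutive points have weight at most $4$, so $G_4$ is connected for every $M$. Some randomness is therefore necessary.

Now let $M=\lceil N/p\rceil$ and sample as in H2. A given run of $j$ integers is missed with probability at most $(1-N/M)^j$. Consecutive sample points at distance $j$ have weight at most $2j+2$. A union bound gives, with high probability,

$$D\le(2+o(1))\frac{\ln N}{\ln(1/(1-p))}.$$

For $p\ge1/2$, the constant $1/\Gamma(p,1)$ is thus within a factor of $28$ of the best possible. In particular, its rate of decay as $p\to1$ is correct.

### B. Example: A Single Hub

Sample uniformly from $[0,1]$, and let the distance between distinct $x$ and $y$ be $x+y$. The smallest point is the nearest neighbor of all the others. The ordinary graph, which joins each point to its nearest neighbor, is then connected for every $N$. The logarithmic bound depends on using the ranks at both ends of a pair.

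### C. Example: A Ball of High Dimension

*Proposition:* There are dimensions $K(N)$ such that, for each fixed $\varepsilon>0$, a sample of $N$ uniform points in the Euclidean unit ball of dimension $K(N)$ has $D\le(1+3\varepsilon)\ln N$ with high probability.

*Proof:* Write the points as $X_i=r_ig_i/|g_i|$, with independent standard Gaussian vectors $g_i$. For fixed $N$ and $K\to\infty$, we have $r_i=1-O_P(1/K)$, so

$$\sqrt K\big(1-|X_i-X_j|^2/2\big)=K^{-1/2}\langle g_i,g_j\rangle+o_P(1).$$

By the multivariate central limit theorem, these quantities converge jointly to independent standard normal variables. Choose $K(N)$ so that the order of the pairs is within $1/N$, in total variation, of a uniformly random order. It is then enough to treat independent exponential pair lengths of mean $N$.

Put $d=(1+3\varepsilon)\ln N$, $\lambda=(1+\varepsilon)\ln N$, and $\zeta=(\ln N)^{-1/6}$. Call a pair *short* if its length is at most $\sqrt{\ln N}$. The following hold with high probability.

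1. Every point lies in at most $\frac12\ln N$ short pairs. The binomial tail for one point is $\exp(-\Omega(\ln N\ln\ln N))$. Consequently, all short pairs are edges of $G_d$.
2. Any two disjoint sets of at least $\zeta N$ points are joined by a short pair. The failure probability is at most $4^N\exp(-\zeta^2N\sqrt{\ln N})$.
3. At most $\zeta N$ points lie in more than $(1+2\varepsilon)\ln N$ pairs of length at most $\lambda$. This follows from Chernoff's and Markov's inequalities.

For each $x$, let $B_x$ be a largest component of the graph of short pairs on the other $N-1$ points. Under 2), $|B_x|\ge\zeta N$, since otherwise the components could be grouped into two sets violating 2). Applying 2) again gives $|B_x|\ge N-1-\zeta N$. Any two of the sets $B_x$ therefore meet, and by 1) they all lie in one cluster of $G_d$.

Let $U_x$ consist of the points of $B_x$ that lie in at most $(1+2\varepsilon)\ln N$ pairs of length at most $\lambda$, not counting their pair with $x$. This set is independent of the lengths of the pairs containing $x$. Under 2) and 3), $|U_x|\ge N-1-2\zeta N$ for every $x$.

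Condition on a set $U_x$ of at least this size, and let $y$ be its nearest point to $x$. The length of $\{x,y\}$ exceeds $\lambda$ with probability $\exp(-\lambda|U_x|/N)=o(1/N)$. The rank of $y$ from $x$ exceeds $j=\lfloor\varepsilon\ln N\rfloor-1$ with probability at most $(3\zeta)^j=o(1/N)$. If neither happens, the weight of $\{x,y\}$ is at most

$$j+1+(1+2\varepsilon)\ln N\le d.$$

A union bound over $x$ shows that every point joins the common cluster. ∎

## VIII. Conclusions

Let $\gamma^*$ be the supremum of the constants $\gamma$ for which $D>\gamma\ln N$ holds with high probability, uniformly over all samples satisfying H1. Theorem 1 and the Proposition give

$$0.3118<\frac e{e+6}\le\gamma^*\le1.$$

The distribution-free minimum threshold of the MNCA therefore exists and has order $\ln N$. We have not determined $\gamma^*$. The bounds are asymptotic, and they do not replace the tables in [2] for small samples.

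For large samples, no choice of features or dissimilarity can remove the effect that [2] set out to measure. Below the logarithmic threshold, the MNCA reports outliers whatever distribution produced the sample, so their presence alone says nothing about that distribution.
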